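# Limits to the accuracy of sufficient dimension reduction via ball covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ball covariance estimator of the central subspace (BCov-SDR) maximizes a step function, and Zhang and Chen (2019) left its convergence rate open. We show that it is root-$n$ consistent and asymptotically normal without smoothing, for a fixed distribution that satisfies independence, moment, smoothness and identification conditions. We then find the limits of this behavior in the normal linear model with one index, a fixed number of predictors and a bounded noise level $\sigma=\sigma_n$. The error has exact order $\sigma/\sqrt n$ for $\sigma\gtrsim n^{-1/2}$, $(\sigma/n)^{2/3}$ for $n^{-2}\ll\sigma\lesssim n^{-1/2}$, and $\sigma^{2/3}/n$ for $n^{-3}\ll\sigma\ll n^{-2}$. We give the limit laws, which are not normal in the last two ranges. For $\sigma\lesssim n^{-3}$, the worst maximizer has error of exact order $n^{-3}$, and no other response makes this error of smaller order. Smoothing with bandwidth $\sigma$ strictly improves the rate when $n^{-2}\ll\sigma\ll n^{-1/2}$.

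*Keywords:* Ball covariance; Central subspace; Cube root asymptotics; Lower bound; U-process

## 1. Introduction

Sufficient dimension reduction replaces a predictor vector by a few linear combinations that carry all of its information about a response (Li, 1991). One way to find these combinations is to maximize a measure of dependence. Sheng and Yin (2013, 2016) did so with distance covariance and obtained root-$n$ consistency. To resist outliers, Zhang and Chen (2019) used ball covariance (Pan et al., 2019), which sees the data only through comparisons of distances. Huang et al. (2024) used fractional powers of distances for the same purpose. The large-sample results of these last two papers concern consistency. Zhang and Chen left the rate and the limit distribution of their estimator, BCov-SDR, open because its criterion is not differentiable, and they suggested smoothing the criterion.

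Step-function criteria are known to behave in two ways. An average of indicators over single observations typically gives a cube root rate and a non-normal limit (Chernoff, 1964; Kim and Pollard, 1990), and smoothing can then improve the rate (Horowitz, 1992). An average over pairs can smooth itself. Sherman (1993) proved that the maximum rank correlation estimator of Han (1987) is asymptotically normal at the root-$n$ rate. The rough part of that criterion affects only the accuracy of the normal approximation (Subbotin, 2007).

In this paper, we show that BCov-SDR displays both kinds of behavior. Under a fixed regular distribution, Sherman's approach extends to it, so smoothing is not needed. Our main result concerns the normal linear model with noise level $\sigma$, where least squares has error of order $\sigma/\sqrt n$. BCov-SDR matches this order only while $\sigma\gtrsim n^{-1/2}$. Below that level it passes through two different cube root regimes, one driven by nearly tied pairs and the other by nearly equally spaced triples. Between them, the exponent of the error jumps from $2$ to $7/3$. The error finally stops at order $n^{-3}$. To our knowledge, these are the first rates, limit laws and lower bounds for this estimator.

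Section 2 recalls the method and gives the results that hold for general responses. Section 3 treats the normal linear model and the effect of smoothing. Section 4 concludes, and the Appendix contains the proofs.

## 2. Method

### 2.1. Ball covariance

For six points $u=(u_1,\dots,u_6)$ in a Euclidean space, put

$$\chi_m=1\{|u_m-u_1|\le |u_2-u_1|\},\qquad \xi(u)=\tfrac12(\chi_3-\chi_6)(\chi_4-\chi_5).$$

The squared empirical ball covariance of a sample $\{(U_i,Y_i)\}_{i=1}^n$ is

$$\mathrm{BCov}_n^2(U,Y)=\frac1{n^6}\sum_{i_1,\dots,i_6=1}^n\xi(U_{i_1},\dots,U_{i_6})\,\xi(Y_{i_1},\dots,Y_{i_6}).$$

This is the definition used by Zhang and Chen, with the kernel written as a product. The population version $\mathrm{BCov}^2(U,Y)$ is the expectation of a summand with six distinct indices.

### 2.2. Sufficient dimension reduction

Let $(\mathbf X_i,Y_i)$ be i.i.d. with $\mathbf X_i\in\mathbb R^p$, and let the central subspace have known dimension $d<p$. Both $p$ and $d$ are fixed throughout. BCov-SDR solves

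$$\max_{\beta\in\mathbb R^{p\times d}}\ \mathrm{BCov}_n(\beta^{\mathrm T}\mathbf X,Y)\quad\text{subject to}\quad\beta^{\mathrm T}\widehat\Sigma_{\mathbf X}\beta=\mathbf I_d. \tag{2.1}$$

The method is affine equivariant. We may therefore write $\mathbf X=(W,Z)$, with the central subspace corresponding to $W\in\mathbb R^d$. A nearby subspace corresponds to the index

$$U(\theta)=W+\theta^{\mathrm T}Z,\qquad \theta\in\mathbb R^{(p-d)\times d}.$$

Subspaces not of this form are assigned $|\theta|=\infty$. When $d=1$, the constraint in (2.1) only fixes an irrelevant scale, and $|\theta|$ is the tangent of the angle to the true direction.

The maximizer need not be unique. We write $\hat\theta_n$ for any measurable choice, and $\Delta_n$ for the supremum of $|\theta|$ over all maximizers.

### 2.3. Convergence rate of BCov-SDR

Our first result uses the following conditions.

(1) $\mathbf X$ has a density, mean zero, covariance $\mathbf I_p$ and finite fourth moments, and $Z$ is independent of $(W,Y)$.

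(2) $(W,Y)$ has a density $f(w,y)$ with respect to the product of Lebesgue measure and some measure for $y$. It is twice continuously differentiable in $w$, and $(1+|w|)|\nabla_wf|$ and $|\nabla_w^2f|$ are integrable.

(3) Subject to $\beta^{\mathrm T}\beta=\mathbf I_d$, the central subspace is the only maximizer of $\mathrm{BCov}^2(\beta^{\mathrm T}\mathbf X,Y)$. Near it, the criterion lies at least $c|\theta|^2$ below its maximum, for some $c>0$.

The independence in Condition (1) is that assumed by Zhang and Chen. Condition (2) allows discrete and multivariate responses. Condition (3) is an identification assumption, which we do not derive from the others. All three hold in the model of Section 3 for each fixed $\sigma>0$.

**Theorem 1.** *Under Conditions (1)–(3), there are a positive definite $d\times d$ matrix $\Lambda$ and a square integrable $\mathbb R^d$-valued function $\psi$ such that*

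$$\sqrt n\,\hat\theta_n=\frac1{\sqrt n}\sum_{i=1}^nZ_i\,\psi(W_i,Y_i)^{\mathrm T}\Lambda^{-1}+o_p(1).$$

*In particular, the rows of $\sqrt n\,\hat\theta_n$ converge to independent $N(0,\Lambda^{-1}E[\psi\psi^{\mathrm T}]\Lambda^{-1})$ vectors.*

The proof gives $\Lambda$ and $\psi$ explicitly. Faster rates are possible when Condition (2) fails, but the next result limits them.

**Theorem 2.** *Let $d=1$. Suppose that $W$ has a density bounded by $\kappa$, that $Z$ is independent of $W$, and that $E|Z|<\infty$. Then, whatever the responses are, for every $\delta>0$,*

$$P(\Delta_n<\delta)\le 2\kappa\,E|Z|\,n^3\delta .$$

The proof counts nearly tied comparisons, as Ellenberg and Jain (2019) do for ordinal embedding. We show next that the order $n^{-3}$ is attained.

## 3. The normal linear model

Let $d=1$ and

$$Y=W+\sigma\epsilon,\qquad (W,Z,\epsilon)\sim N(0,\mathbf I_{p+1}), \tag{3.1}$$

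where $\sigma=\sigma_n\ge0$ is bounded. Let $\mathbb B$ be Lévy's Brownian motion on $\mathbb R^{p-1}$. This is the continuous centered Gaussian process with $\mathbb B(0)=0$ and $E\{\mathbb B(t)-\mathbb B(t')\}^2=|t-t'|$. Define

$$\mathcal C=\arg\max_t\,\{\mathbb B(t)-|t|^2\}.$$

The maximizer exists and is unique almost surely (Kim and Pollard, 1990, Lemmas 2.5 and 2.6). For $p=2$ it has Chernoff's distribution.

Let $\mu(x,y)=|\Phi(y)-\Phi(2x-y)|$ be the standard normal mass of the ball centered at $x$ and passing through $y$, and let $v=\mu(1-\mu)$. For independent standard normal $G_1,G_2$, put

$$\omega_2=E\Big[v\Big(G_1,\frac{G_2}{\sqrt2}\Big)\,\Big|\,G_2\Big],\qquad \omega_3=v\Big(\frac{G_1}{\sqrt3},\frac{G_1}{\sqrt3}+\frac{G_2}{\sqrt2}\Big).$$

With $a_k=E\omega_k$, $b_k=E\omega_k^2$ and $a=a_2+a_3$, define

$$c_2=\Big(\frac{8\pi b_2}{a^2}\Big)^{1/3},\qquad c_3=\Big(\frac{8\pi b_3}{a_3^2}\Big)^{1/3},\qquad r_k=\Big(\frac{\sigma^2}{n^k}\Big)^{1/3}.$$

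**Theorem 3.** *In model (3.1), the following statements hold.*

*(i) If $n^2\sigma\to\infty$, then $\hat\theta_n$ is asymptotically distributed as*

$$\frac{\tau(\sigma)}{\sqrt n}\,N+c_2r_2\,\mathcal C. \tag{3.2}$$

*Here $N\sim N(0,\mathbf I_{p-1})$ is independent of $\mathcal C$, and $\tau(\sigma)/\sigma$ is bounded away from $0$ and $\infty$. Precisely, after both vectors are divided by $\sigma/\sqrt n+r_2$, the Prokhorov distance between their laws tends to zero.*

*(ii) If $n^2\sigma\to0$ and $n^3\sigma\to\infty$, then $\hat\theta_n/r_3\to_d c_3\,\mathcal C$.*

*(iii) If $n^3\sigma$ is bounded, and in particular if $\sigma=0$, then $n^3\Delta_n$ and its reciprocal are both $O_p(1)$.*

Since $\mathcal C\ne0$ almost surely, parts (i) and (ii) give lower bounds as well as upper bounds, for every choice of maximizer. Table 1 summarizes them.

**Table 1.** Error of BCov-SDR in model (3.1) when $\sigma=n^{-s}$. Least squares has error of order $n^{-(s+1/2)}$.

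| Noise exponent | Exact order | Limit law |
|---|---|---|
| $0\le s<1/2$ | $n^{-(s+1/2)}$ | normal |
| $s=1/2$ | $n^{-1}$ | normal plus an independent $c_2\mathcal C$ |
| $1/2<s<2$ | $n^{-2(s+1)/3}$ | $c_2\mathcal C$ |
| $2<s<3$ | $n^{-(1+2s/3)}$ | $c_3\mathcal C$ |
| $s\ge3$ | $n^{-3}$ (for $\Delta_n$) | not derived |

**Corollary 1.** *In model (3.1), suppose that $n^2\sigma\to\infty$. Some scalar normalization of $\hat\theta_n$ has a nondegenerate normal limit if and only if $\sqrt n\,\sigma\to\infty$.*

The threshold is reached at ordinary noise levels: for $n=100$, $\sqrt n\,\sigma=1$ means $\sigma=0.1$.

The two cube root regimes come from the factorization

$$\chi_m=1\{(u_m-u_2)(u_m+u_2-2u_1)\le0\}. \tag{3.3}$$

When two projected observations pass each other, the first factor changes sign for all centers at once, and the criterion jumps by order $n^{-2}$. When one observation passes the midpoint of two others, the jump has order $n^{-3}$. The larger jumps produce the second term of (3.2). When $\sigma\ll n^{-2}$, none of them occurs within distance of order $\sigma$ of the truth, and only the smaller jumps remain.

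We finally consider the smoothing suggested by Zhang and Chen, implemented here by convolution in the direction. Let $K$ be a smooth radial probability density supported in the unit ball of $\mathbb R^p$. Let $\hat\theta_n^{\,K}$ correspond to a unit vector $\beta$ that maximizes

$$\int\mathrm{BCov}_n^2\big((\beta+\sigma x)^{\mathrm T}\mathbf X,Y\big)K(x)\,dx .$$

**Theorem 4.** *In model (3.1), if $n^{-2}\ll\sigma\ll n^{-1/2}$, then*

$$\hat\theta_n^{\,K}=O_p\big(\sigma/\sqrt n+\sqrt\sigma/n\big)=o_p(r_2).$$

Thus smoothing restores the least squares rate down to $\sigma=1/n$. At that noise level it reduces the error from order $n^{-4/3}$ to $O_p(n^{-3/2})$. The bandwidth requires knowledge of $\sigma$.

**Remark 1** (*Other estimators*). Neither smoothing nor a careful choice of maximizer removes the barrier at $n^{-3}$. Take two true directions at angle $\pi n^{-3}$, and generate both samples from the same $\mathbf X_i$ and $\epsilon_i$. Each linear factor in (3.3) has different signs in the two response samples with probability at most $n^{-3}$, and there are at most $n^3/2$ factors. All response indicators therefore agree with probability at least $1/2$. Hence any estimator that uses the responses only through these indicators has angular error at least $n^{-3}$, with probability at least $1/4$, under one of the two directions.

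## 4. Conclusion

Under Conditions (1)–(3), BCov-SDR is asymptotically normal at the root-$n$ rate without smoothing. This conclusion is not uniform even over normal linear models. There, the roughness of the criterion determines the error once $\sigma\ll n^{-1/2}$, and Theorem 3 gives the resulting loss.

At the transition $\sigma\asymp n^{-2}$ we prove only $\Delta_n=O_p(n^{-2})$ (Lemma 3). The small-noise results do not cover nonlinear links, $d\ge2$ or growing $p$.

## Appendix

Write $O_i=(W_i,Z_i,Y_i)$, and let $\mathbb U_n$ denote the average over ordered tuples of distinct indices. For a kernel $h$ of six observations, write its Hoeffding decomposition as

$$\mathbb U_nh=Eh+\sum_{k=1}^6H_k(h).$$

Positive constants $c,C$ may change from line to line.

**Lemma 1.** *Let $\mathcal F$ be a VC-subgraph class of such kernels with envelope $F$, and put $F_J=E(F\mid O_i,\ i\in J)$. For $m\ge2$,*

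$$\Big\|\sup_{h\in\mathcal F}|H_k(h)|\Big\|_{L^m}\le Cn^{-k/2}\sum_{|J|=k}\big\|\mathbb U_nF_J^2\big\|_{L^{m/2}}^{1/2},$$

*where $C$ depends only on $m$ and the VC index.*

**Proof.** This is the standard maximal inequality for degenerate U-processes. The conditional expectations given $(O_i)_{i\in J}$ form a class with polynomial uniform covering numbers for the envelope $F_J$ (Chen and Kato, 2020, Lemma 5.4). Apply randomization and then the entropy bound for Rademacher chaos, conditionally on the sample (de la Peña and Giné, 1999, Theorem 3.5.3 and Corollary 5.1.8). □

Each kernel to which we apply Lemma 1 is a fixed function of the signs of finitely many polynomials of bounded degree in the observations. The classes are therefore VC-subgraph with a bounded index. They are also jointly Borel in a Euclidean parameter and the data, which provides the required measurability.

### Proof of Theorem 1

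For a symmetric matrix $Q$ near $\mathbf I_d$, let

$$h_{\theta,Q}=\xi(QU(\theta))\,\xi(Y),\qquad T(\theta,Q)=Eh_{\theta,Q}.$$

The squared criterion in (2.1) is the V-statistic with kernel $h_{\theta,\hat Q(\theta)}$, where $\hat Q(\theta)^{-2}$ is the sample covariance of $U(\theta)$.

By Lemma 1, $\mathrm{BCov}_n^2(\beta^{\mathrm T}\mathbf X,Y)$ converges uniformly in $\beta$. The limit is continuous at full-rank $\beta$, because $\mathbf X$ has a density. Condition (3) then gives $\hat\theta_n\to_p0$. All remainders below are uniform over shrinking neighborhoods of $(0,\mathbf I_d)$.

*Higher-order terms.* On such neighborhoods, the envelope of $h_{\theta,Q}-h_{0,\mathbf I}$ tends to zero almost surely, also for tuples with repeated indices. The terms $H_2,\dots,H_6$ of this difference are therefore $o_p(1/n)$. So is the difference between its V- and U-statistics.

*The first-order term.* Let

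$$\Psi_{\theta,Q}(w,z,y)=\sum_{j=1}^6E\{h_{\theta,Q}\mid O_j=(w,z,y)\}.$$

By translation invariance, we may move the conditioned point to the origin. The other five points become $QW_i+b_i$, with $b_i=Q\{\theta^{\mathrm T}(Z_i-z)-w\}$.

Condition (2) makes the density of $(QW+b,Y)$ a continuously differentiable $L^1$-valued function of $(Q,b)$, with bounded derivatives. Hence $\Psi_{\theta,Q}$ is differentiable in $(\theta,Q)$ and Lipschitz with constant $C(1+|w|+|z|)$. Since $EZ=0$, its $\theta$-derivative at $(0,\mathbf I)$ is $z\psi_0(w,y)^{\mathrm T}$, where $\psi_0=\nabla_w\Psi_{0,\mathbf I}$ is bounded.

*The mean.* In $L^1$, the density of $(U(\theta),Y)$ equals

$$f+\tfrac12\operatorname{tr}(\theta^{\mathrm T}\theta\,\nabla_w^2f)+o(|\theta|^2).$$

Also, $T(0,\cdot)$ is continuously differentiable. Let $G$ be its gradient at $\mathbf I$ among symmetric matrices. If $C_n=O_p(n^{-1/2})$ is the sample cross-covariance of $Z$ and $W$, then

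$$\hat Q(\theta)-\hat Q(0)=-\tfrac12(\theta^{\mathrm T}C_n+C_n^{\mathrm T}\theta+\theta^{\mathrm T}\theta)+o_p(|\theta|^2+1/n).$$

With $\Lambda=G-\int\Psi_{0,\mathbf I}\nabla_w^2f$, it follows that

$$T(\theta,\hat Q(\theta))-T(0,\hat Q(0))=-\operatorname{tr}(\theta^{\mathrm T}C_nG)-\tfrac12\operatorname{tr}(\theta\Lambda\theta^{\mathrm T})+o_p(|\theta|^2+1/n).$$

The same expansion with $C_n=0$ holds for the population criterion. Thus $\Lambda$ is positive definite by Condition (3).

*The maximizer.* Put $\zeta=(\theta,Q-\mathbf I)$. The Lipschitz bound gives

$$E\sup_{|\zeta|\le\delta}|H_1(h_{\theta,Q}-h_{0,\mathbf I})|\le C\delta/\sqrt n$$

(van der Vaart, 1998, Example 19.7 and Corollary 19.35). Summing over dyadic shells bounds this term by $\eta|\zeta|^2+O_p(1/n)$, for every $\eta>0$. Since $\hat Q(0)-\mathbf I=O_p(n^{-1/2})$, comparing the criterion at $\hat\theta_n$ and at $0$ gives $\hat\theta_n=O_p(n^{-1/2})$.

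On this scale, the first-order term may be replaced by its linearization (van der Vaart, 1998, Lemma 19.31). With $\psi(w,y)=\psi_0(w,y)-Gw$, the criterion minus its value at zero becomes

$$\operatorname{tr}\Big(\theta^{\mathrm T}\frac1n\sum_iZ_i\psi(W_i,Y_i)^{\mathrm T}\Big)-\tfrac12\operatorname{tr}(\theta\Lambda\theta^{\mathrm T})+o_p(1/n).$$

Completing the square proves the theorem. □

### Proof of Theorem 2

By (3.3), the criterion depends on $\theta$ only through the signs of the forms $u_j-u_k$ and $u_j+u_k-2u_i$, with distinct indices, at $U(\theta)$. Up to sign, there are at most $n^3/2$ such forms.

A form $\ell$ keeps its sign on $|\theta|\le\delta$ unless $|\ell(W)|\le\delta|\ell(Z)|$. This event has probability at most $4\kappa\delta E|Z|$ for either type of form. If it occurs for no form, the criterion is constant on the ball $|\theta|\le\delta$. Then either all points of the ball are maximizers or none is. In both cases $\Delta_n\ge\delta$. □

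### Notation for model (3.1)

From now on, constants may depend on $p$ and $\sup_n\sigma_n$, but not on $n$ or $\sigma$.

Let $h_\theta=\xi(U(\theta))\xi(Y)$. Write $M_n(\theta)$ for its V-statistic, $M(\theta)$ for its mean, and

$$H_k(\theta)=H_k(h_\theta-h_0),\qquad R_n(\theta)=M_n(\theta)-M_n(0)-M(\theta)+M(0).$$

The function $\xi$ depends on four *pair forms* $u_m-u_2$ and four *triple forms* $u_m+u_2-2u_1$, for $m=3,\dots,6$. Define the *frozen kernel* $\tilde h_\theta$ by evaluating the pair forms in $\xi(U(\theta))$ at $Y$ instead of $U(\theta)$. A tilde marks each quantity computed from this kernel.

For a form $\ell$, define

$$E_\ell=\{|\ell(W)|\le\delta|\ell(Z)|\},\qquad E_\ell^+=\{|\ell(W)|\le\delta|\ell(Z)|+\sigma|\ell(\epsilon)|\}.$$

Since $W$ is normal and independent of $(Z,\epsilon)$, any fixed number of forms of rank $\varrho$ satisfy

$$P\Big(\bigcap_\ell E_\ell\,\Big|\,Z\Big)\le C\delta^\varrho\Big(\sum_i|Z_i|\Big)^\varrho, \tag{A.1}$$

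where the sum runs over the indices involved. If $\ell$ involves an index outside $J$, then

$$P(E_\ell\mid O_i,\ i\in J)\le C\delta\Big(1+\sum_{i\in J}|Z_i|\Big). \tag{A.2}$$

Both bounds remain valid if $W$ is replaced by $U(\theta_0)$ in $E_\ell$, for any $\theta_0$. Likewise, for two different forms,

$$P(E_\ell^+)\le C(\delta+\sigma),\quad P(E_\ell\cap E^+_{\ell'})\le C\delta(\delta+\sigma),\quad P(E^+_\ell\cap E^+_{\ell'})\le C(\delta+\sigma)^2. \tag{A.3}$$

Finally, put $D(\delta)=\delta^2/(\sigma+\delta)$.

**Lemma 2.** *The function $M$ decreases strictly with $|\theta|$, and the following statements hold.*

*(a) $M(0)-M(\theta)\asymp D(|\theta|)$ for $|\theta|\le1$.*

*(b) For $|\theta|=o(\sigma)$, we have $M(0)-M(\theta)\sim\lambda|\theta|^2/2$. Here $\lambda=\lambda(\sigma)\asymp1/\sigma$, and $\sigma\lambda\to a/\pi$ as $\sigma\to0$.*

*(c) As $\sigma+|\theta|\to0$,*

$$M(0)-M(\theta)=\frac a\pi\Big(\sqrt{\sigma^2+|\theta|^2}-\sigma\Big)+O(\sigma^2+|\theta|^2).$$

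*The same expansion holds for $\tilde M$, with $a_3$ in place of $a$.*

**Proof.** Standardize $U=U(\theta)$ and $Y$. Their correlation is $\cos\alpha$, where

$$\tan^2\alpha=\sigma^2+(1+\sigma^2)|\theta|^2. \tag{A.4}$$

Hermite expansion of $\xi$ gives $M(\theta)=m(\cos\alpha)$, where $m(\rho)=\sum_j\|\xi_j\|_2^2\rho^j$ and $\xi_j$ is the component of degree $j$. Thus $m$ is convex on $[0,1]$, with a positive continuous derivative on $(0,1)$. Monotonicity was already noted by Pan et al. (2019).

Now let $\alpha\to0$ in

$$m(1)-m(\cos\alpha)=E\,\xi(Y)\{\xi(Y)-\xi(U)\}.$$

A given form has different signs at $U$ and $Y$ with probability $\alpha/\pi$. Two forms do so with probability $O(\alpha^2)$. If only $\chi_3$ differs, the integrand is

$$\tfrac14(\chi_3^Y-\chi_3^U)(\chi_3^Y-\chi_6^Y)(\chi_4^Y-\chi_5^Y)^2.$$

Integrate out observations $4,5,6$ and add the four symmetric choices of the differing indicator. This gives $2v(\chi_3^Y-\chi_3^U)(\chi_3^Y-\mu)$, with $v$ and $\mu$ evaluated at $(Y_1,Y_2)$.

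Let $\ell$ be the form that differs. Since $\mu$ is Lipschitz, evaluating $v$ and $\mu$ at the projection of $(Y_1,Y_2,Y_3)$ onto $\{\ell=0\}$ changes the expectation by $O(\alpha^2)$. This projection is independent of the symmetric pair $(\ell(U),\ell(Y))$. It also determines the other factor in (3.3), which is orthogonal to $\ell$.

The two values of $\chi_3^Y$ are therefore conditionally equally likely, and they give $2v(1-\mu)$ and $2v\mu$. Their average is $v$. Its mean on $\{\ell=0\}$ is $a_2$ for a pair form and $a_3$ for a triple form. Hence

$$m(1)-m(\cos\alpha)=\frac a\pi\alpha+O(\alpha^2),\qquad m(1)-\tilde M(\theta)=\frac{a_3}\pi\alpha+O(\alpha^2).$$

Together with (A.4), this proves (c).

By convexity, $m'$ lies between its left and right difference quotients. The first expansion therefore implies $m'(\rho)\sim(a/\pi)\{2(1-\rho)\}^{-1/2}$ as $\rho\to1$. Consequently,

$$\gamma(\alpha)=-\frac{d}{d\alpha}m(\cos\alpha)$$

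extends to a positive continuous function on $[0,\pi/2)$, with $\gamma(0)=a/\pi$. By (A.4), $\alpha(\theta)-\alpha(0)\asymp D(|\theta|)$ for $|\theta|\le1$. This difference is asymptotic to $|\theta|^2/(2\sigma)$ when $|\theta|=o(\sigma)$. Parts (a) and (b) follow, with $\lambda=\gamma(\arctan\sigma)/\sigma$. □

For a process $H$, write $\|H\|_\delta=E\sup_{|\theta|\le\delta}|H(\theta)|$.

**Lemma 3.** *(a) For $\delta\le1$,*

$$\Big\|R_n-\sum_kH_k\Big\|_\delta\le\frac{C\delta}n,\qquad\|H_1\|_\delta\le\frac{C\delta}{\sqrt n},\qquad\|H_k\|_\delta\le\frac{C\sqrt\delta}{n^{k/2}}\quad(k\ge2).$$

*The same bounds hold for the frozen kernel, and moreover $\|\tilde H_2\|_\delta\le C\delta/n$.*

*(b) Put $e_k=\sigma/\sqrt n+r_k+n^{-k}$. Then $\Delta_n=O_p(e_2)$. If $n^2\sigma\to0$, then $\Delta_n=O_p(e_3)$.*

**Proof.** (a) Apply Lemma 1 with $m=2$ and $F=\sum_\ell1_{E_\ell}$. For the frozen kernel, only triple forms are needed in this sum. By (A.1) and (A.2), the contribution of $\ell$ to $F_J$ has $L^2$ norm $O(\sqrt\delta)$ if $J$ contains all its indices, and $O(\delta)$ otherwise. This gives the bounds on the Hoeffding terms.

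Tuples with repeated indices make up a fraction $O(1/n)$ of all tuples. On them, each form either vanishes identically or can change sign on $|\theta|\le\delta$ only with probability $O(\delta)$. This gives the first bound.

(b) Lemmas 1 and 2 give $\Delta_n\to_p0$. A maximizer in the shell $\delta<|\theta|\le2\delta$ forces $\sup_{|\theta|\le2\delta}|R_n|\ge cD(\delta)$. For $L\ge1$ and $k=2,3$,

$$\sum_{\substack{\delta=2^jLe_k\le1/2\\ j\ge0}}\frac{\delta n^{-1/2}+\delta^{1/2}n^{-k/2}}{D(\delta)}\le C\Big(L^{-1/2}+\frac{\log n}{\sqrt n}\Big). \tag{A.5}$$

Markov's inequality and the case $k=2$ prove the first assertion.

Suppose that $n^2\sigma\to0$. Then $\Delta_n=O_p(n^{-2})$, so we may restrict attention to $|\theta|\le\delta=L'n^{-2}$, with $L'$ fixed. We compare $h_\theta$ with $\tilde h_\theta$.

If all pair forms have the same signs at $U(\theta)$ and $Y$, the two kernels are equal. If all triple forms do, then $\tilde h_\theta=\xi(Y)^2\ge h_\theta$, because $\xi$ takes values in $\{0,\pm\frac12\}$. Thus $h_\theta>\tilde h_\theta$ requires a disagreement of each type. Using (A.3), and treating repeated indices as in (a), we obtain

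$$\sup_{|\theta|\le\delta}(M_n-\tilde M_n)_+=O_p\big((\delta+\sigma)^2+(\delta+\sigma)/n\big)=O_p(n^{-3}).$$

Also, $M_n(0)=\tilde M_n(0)$ with probability at least $1-Cn^2\sigma$. Every maximizer of $M_n$ in this ball therefore satisfies

$$\tilde M_n(\theta)\ge\tilde M_n(0)-O_p(n^{-3}).$$

On the same ball, Lemma 2(c) gives $\tilde M(0)-\tilde M(\theta)\ge cD(|\theta|)-O(n^{-4})$. Since $D(Le_3)\ge cLn^{-3}$, both remainders are absorbed for large $L$. Part (a) for the frozen kernel and (A.5) with $k=3$ complete the proof. □

**Lemma 4.** *For $\sigma>0$ there is a function $\psi=\psi_\sigma$ with $|\psi|\le C$ and $E\psi^2\ge c$ such that $S_n=n^{-1/2}\sum_iZ_i\psi(W_i,Y_i)$ satisfies*

$$\big\|H_1(\theta)-n^{-1/2}\theta^{\mathrm T}S_n\big\|_\delta\le C\delta^2\sigma^{-3/2}n^{-1/2}.$$

**Proof.** Take $\Psi_\theta=\Psi_{\theta,1}$ and $\psi=\partial_w\Psi_0$ from the proof of Theorem 1. The gradient of $\Psi_\theta$ at zero is $z\psi$. By (A.2), applied around any $\theta_0$, its gradient is everywhere bounded by $C(1+|z|)$. In particular, $|\psi|\le C$.

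The density $f$ of $(W,Y)$ satisfies $\|\partial_w^jf\|_1\le C\sigma^{-j}$ for $j\le3$. The translation argument in the proof of Theorem 1 thus bounds the third $\theta$-derivatives of $\Psi_\theta$ by $C(1+|z|)^3\sigma^{-3}$. Landau's inequality $\|g'\|_\infty^2\le2\|g\|_\infty\|g''\|_\infty$, applied to the first derivatives along lines, then bounds the second derivatives by $C(1+|z|)^2\sigma^{-3/2}$.

Hence $\Psi_\theta-\Psi_0-\theta^{\mathrm T}z\psi$ has Lipschitz constant $C\delta(1+|z|)^2\sigma^{-3/2}$ on $|\theta|\le\delta$. The maximal inequality for Lipschitz classes used in Theorem 1 gives the stated bound.

Finally, the expansion of the mean in that proof gives

$$\lambda=-\int\Psi_0\,\partial_w^2f=\int\psi\,\partial_wf.$$

The score $\partial_w\log f$ has variance $1+\sigma^{-2}$. By the Cauchy–Schwarz inequality, $E\psi^2\ge\lambda^2/(1+\sigma^{-2})\ge c$. □

We define $\tau(\sigma)=(E\psi^2)^{1/2}/\lambda$, which is of order $\sigma$. We also put

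$$s_k=r_k^2/\sigma=r_k^{1/2}n^{-k/2}.$$

The next lemma is a process version of the normal limit for sums over rare close pairs; compare Jammalamadaka and Janson (1986).

**Lemma 5.** *The following limits hold in distribution, uniformly for $t$ in compact sets.*

*(a) If $n^2\sigma\to\infty$ and $\sqrt n\,\sigma$ has a finite limit, then $H_2(r_2t)/s_2\to\sqrt{2b_2/\pi}\,\mathbb B(t)$. If that finite limit is positive, then $S_n/(E\psi^2)^{1/2}$ converges jointly to an independent standard normal vector.*

*(b) If $n^2\sigma\to0$ and $n^3\sigma\to\infty$, then $\tilde H_3(r_3t)/s_3\to\sqrt{2b_3/\pi}\,\mathbb B(t)$.*

**Proof.** Let $k=2$ in (a) and $k=3$ in (b). Drop the tilde, and write $r=r_k$ and $s=s_k$. In both cases $\sigma\to0$, $n^kr\to\infty$ and $n^{k-1}r=O(1)$.

*Step 1: reduction to a sparse sum.* Fix $t$, and let $\theta=rt$ and $\delta=|\theta|$. The difference $h_\theta-h_0$ vanishes unless some $E_\ell$ occurs, where $\ell$ must be a triple form if $k=3$. By (A.3), outside an event of probability $o(r)$, the other seven forms then have the same signs at $W$, $U(\theta)$ and $Y$. If $\ell$ enters $\chi_3$, the difference equals

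$$\tfrac14(\chi_3^\theta-\chi_3^0)(\chi_3^Y-\chi_6^W)(\chi_4^W-\chi_5^W)^2\,1_{E_\ell},$$

where $\chi^\theta$ denotes the predictor indicator used in $h_\theta$. Thus $h_\theta-h_0$ is a sum of such expressions, up to an $L^2$ error of $o(\sqrt r)$. An error of this size changes $H_k$ by $o_p(s)$. By (A.2), a form contributes to $H_k$ at the scale $s$ only when it has exactly $k$ indices and we condition on those indices.

Integrating out observations $4,5,6$ and adding the four symmetric positions gives

$$2v(\chi_3^\theta-\chi_3^0)(\chi_3^Y-\mu)1_{E_\ell},$$

with $v,\mu$ evaluated at $(W_1,W_2)$. Exchanging observations $2$ and $3$ replaces each $\chi_3$ by its complement, almost surely, and changes $\mu$ by $O(|\ell(W)|)$. Averaging over this exchange therefore replaces $\chi_3^Y-\mu$ by $\chi_3^Y-\frac12$, with negligible error. Moreover,

$$(\chi_3^\theta-\chi_3^0)(2\chi_3^Y-1)=1\{\chi_3^0\ne\chi_3^Y\}-1\{\chi_3^\theta\ne\chi_3^Y\}.$$

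For $k=2$, also integrate out observation $1$. We conclude that, up to $o_p(s)$, $H_k(\theta)$ is the highest Hoeffding term of the $k$-variate kernel

$$g_\theta=v_k\big[1\{\ell_k(W)\ell_k(Y)<0\}-1\{\ell_k(U(\theta))\ell_k(Y)<0\}\big].$$

Here $\ell_2=u_3-u_2$, $\ell_3=u_3+u_2-2u_1$, $v_3=v(W_1,W_2)$ and $v_2=E(v_3\mid W_2)$.

*Step 2: covariance.* The signs of $\ell_k$ at $U(rt)$ and $U(rt')$ differ with probability asymptotic to $r|t-t'|/\pi$. Conditionally on this event, $v_k$ converges in law to $\omega_k$. Hence

$$E(g_{rt}-g_{rt'})^2\sim b_kr|t-t'|/\pi.$$

The lower projections of $g_{rt}$ have $L^2$ norm $O(r)$. In the variance of the highest term, the identity permutation and the exchange of observations $2$ and $3$ contribute equally to first order. Any other permutation changes the form, and contributes $O(r^2n^{-k})$ by (A.1). Therefore

$$s^{-2}E\{H_k(rt)-H_k(rt')\}^2\to2b_k|t-t'|/\pi.$$

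*Step 3: normality.* Consider sums, over ordered $k$-tuples of distinct indices, of kernels bounded by $C1_{E_{\ell_k}}$, where $n^{k-1}\delta=O(1)$. We claim that each of their joint cumulants of fixed order is $O(n^k\delta)$.

Only families of tuples connected through shared indices contribute. Suppose that such a family covers $j$ indices and that its forms have rank $\varrho$. Order the tuples so that each after the first meets an earlier one. The forms that introduce a new index are linearly independent, so $j\le1+(k-1)\varrho$.

A cumulant is a linear combination of products of moments over partitions of the family. Rank is subadditive, so (A.1) bounds each product by $C\delta^\varrho$. All families of a given shape thus contribute at most

$$Cn^j\delta^\varrho\le Cn(n^{k-1}\delta)^\varrho\le Cn^k\delta.$$

This proves the claim.

Now take $\delta$ of order $r$. After the sums are divided by $(n^kr)^{1/2}$, all cumulants of order three or more tend to zero. Thus the variables $(\mathbb U_ng_{rt}-Eg_{rt})/s$ are jointly asymptotically normal. If $n^{k-1}r\to0$, their lower Hoeffding terms are negligible, since $r/\sqrt n=o(s)$.

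The remaining case is $k=2$ with $r\asymp1/n$. Include in the preceding calculation any sums of functions of one observation that are bounded by $C(1+|Z|)$. By (A.1), all joint cumulants are then $O(n)$, and every sum is normalized by order $\sqrt n$. This covers $S_n$ and the first Hoeffding term of $g_{rt}/r$. Hence $H_2(rt)/s$ and $S_n$ are jointly asymptotically normal. They are uncorrelated by the orthogonality of Hoeffding terms, so their limits are independent.

*Step 4: equicontinuity.* Cover a compact set of values of $t$ by $O(\eta^{-(p-1)})$ balls of radius $\eta$. For a ball centered at $t_0$, apply Lemma 1 to $h_{rt}-h_{rt_0}$. Use the envelope from Lemma 3, centered at $\theta_0=rt_0$, with $\delta=\eta r$.

For large $n$ we have $n^k\delta\ge1$. The cumulant bound then shows that the number of $k$-tuples on which $E_{\ell_k}$ occurs has every fixed $L^m$ norm at most $C_mn^k\delta$. Together with (A.2), this gives $\|\mathbb U_nF_J^2\|_{L^{m/2}}\le C_m\delta$.

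The oscillation of $H_k(rt)/s$ on one ball thus has $L^m$ norm at most $C_m\sqrt\eta$. The largest oscillation has norm at most $C_m\eta^{1/2-(p-1)/m}$. Taking $m>2(p-1)$ proves asymptotic equicontinuity. □

### Proof of Theorem 3

(i) By passing to subsequences, we may assume that $\sqrt n\,\sigma$ converges in $[0,\infty]$ and that $\tau(\sigma)/\sigma$ converges.

First let $\sqrt n\,\sigma\to\infty$, and put $r=\sigma/\sqrt n$. Lemma 3(b) gives $\hat\theta_n=O_p(r)$. Uniformly for $t$ in compact sets, Lemmas 2–4 give

$$\frac n\sigma\{M_n(rt)-M_n(0)\}=t^{\mathrm T}S_n-\frac{\sigma\lambda}2|t|^2+o_p(1).$$

Indeed, the normalized higher-order terms are $O_p(\sigma^{-1/2}n^{-1/4})$, and the remainder from Lemma 4 is $O_p((\sigma n)^{-1/2})$. Hence $\sqrt n\,\hat\theta_n=S_n/\lambda+o_p(\sigma)$. Lyapunov's theorem gives $\sqrt n\,\hat\theta_n/\tau(\sigma)\to_dN$. Since $r_2=o(r)$, this is (3.2).

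Next let $\sqrt n\,\sigma$ have a finite limit. Then $\hat\theta_n=O_p(r_2)$ and $r_2=o(\sigma)$. Lemmas 2–5 give

$$\frac{M_n(r_2t)-M_n(0)}{s_2}\to_d\sqrt{\frac{2b_2}\pi}\,\mathbb B(t)-\frac a{2\pi}|t|^2+\frac a\pi\,u\,t^{\mathrm T}N,$$

where $u=\lim\tau(\sigma)/(\sqrt n\,r_2)$ and $N$ is independent of $\mathbb B$. When $\sqrt n\,\sigma\to0$, we have $u=0$, and $H_1$ is negligible directly by Lemma 3(a).

The limit has a unique maximizer, so the argmax theorem applies (Kim and Pollard, 1990, Theorem 2.7). Complete the square and use the stationary increments of $\mathbb B$, conditionally on $N$. The maximizer is then distributed as $uN$ plus an independent maximizer of $\sqrt{2b_2/\pi}\,\mathbb B(t)-a|t|^2/(2\pi)$. Since $\mathbb B(c\,\cdot)$ has the law of $\sqrt c\,\mathbb B$, the latter is distributed as $c_2\mathcal C$.

(ii) Lemma 3(b) gives $\hat\theta_n=O_p(r_3)$, and $r_3=o(\sigma)$. For fixed $L$, all pairs of observations have the same order under $Y$ and under every $U(\theta)$ with $|\theta|\le Lr_3$, except with probability $O(n^2\sigma)$. Thus $M_n=\tilde M_n$ on this ball with probability tending to one.

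The remainder in Lemma 2(c) is $O(n^{-4})=o(s_3)$. Also $r_3/\sqrt n=o(s_3)$, so Lemma 3(a) leaves $\tilde H_3$ as the only stochastic term at the scale $s_3$. By Lemma 5(b),

$$\frac{M_n(r_3t)-M_n(0)}{s_3}\to_d\sqrt{\frac{2b_3}\pi}\,\mathbb B(t)-\frac{a_3}{2\pi}|t|^2.$$

The argmax theorem and the same rescaling give the result.

(iii) Here $e_3=O(n^{-3})$. Lemma 3(b) gives the upper bound, and Theorem 2 gives the lower bound. □

### Proof of Corollary 1

Sufficiency was proved above. If $\sqrt n\,\sigma$ does not tend to infinity, then $\hat\theta_n/r_2\to_duN+c_2\mathcal C$ along a subsequence, for some finite $u\ge0$.

Along a ray, $\mathbb B$ is ordinary Brownian motion. The law of the iterated logarithm at zero therefore gives $\mathcal C\ne0$ almost surely. By rotational invariance, the first coordinate of $\mathcal C$ is nondegenerate.

The event $x<|\mathcal C|\le2x$ implies $\sup_{|t|\le2x}\mathbb B(t)\ge x^2$. Gaussian concentration and summation over dyadic shells give $P(|\mathcal C|>x)\le Ce^{-cx^3}$. Thus the first coordinate of $\mathcal C$ is not normal. By Cramér's decomposition theorem, neither is that of $uN+c_2\mathcal C$. Convergence of types excludes every other scalar normalization. □

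### Proof of Theorem 4

Regard $M$ and $R_n$ as functions of a nonzero vector $\beta$, and let $\beta_0$ be the true unit vector. Since $\sigma\to0$, Lemmas 1 and 2 give consistency.

Fix a sufficiently large $L$, and consider a shell $\delta<|\theta|\le2\delta$ with $L\sigma\le\delta\le c$. By Lemma 2(a), the smoothed mean on this shell is at least $c\delta$ below its value at $\beta_0$. By Lemma 3(a), the supremum of the smoothed stochastic increment has expectation at most $C(\delta/\sqrt n+\sqrt\delta/n)$. Since $n^2\sigma\to\infty$, summing over shells gives $P(|\hat\theta_n^{\,K}|>L\sigma)\to0$.

Write $\beta=\beta_0+\sigma x$, with $x=(x_1,x_\perp)$ and $x_1$ the component along $\beta_0$. By Lemma 2(c), uniformly on compact sets,

$$A_n(x):=\frac{M(\beta_0+\sigma x)-M(\beta_0)}\sigma\to-\frac a\pi\Big(\sqrt{1+|x_\perp|^2}-1\Big).$$

Because $K$ is smooth, $A_n*K$ converges together with its first two derivatives. On each compact set, its Hessian in $x_\perp$ is therefore uniformly negative definite for large $n$. The function $A_n*K$ is even in $x_\perp$, and the constraint $|\beta|=1$ gives $x_1=O(\sigma|x_\perp|^2)$. Hence, on the relevant part of the sphere,

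$$(A_n*K)(x)-(A_n*K)(0)\le-c|x|^2.$$

On the same set, the convolution of $\sigma^{-1}R_n(\beta_0+\sigma x)$ with $K$ has Lipschitz constant at most

$$\frac C\sigma\sup_{|\theta|\le C\sigma}|R_n(\theta)|=O_p\Big(\frac1{\sqrt n}+\frac1{n\sqrt\sigma}\Big).$$

Comparing the smoothed criterion at its maximizer and at $x=0$ bounds $|x|$ by the same order. Multiplying by $\sigma$ gives the stated rate, which is $o(r_2)$ when $n^{-2}\ll\sigma\ll n^{-1/2}$. □
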